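# Stale Gradient Norms Change the Escape Rates of Adaptive Importance Sampling at Vanishing Stepsize

Claude

*Autonomous unpublished manuscript*

***Abstract*—SGD with adaptive importance sampling (SGD-AIS) draws examples from a mixture of the uniform distribution and, with weight α, the distribution proportional to their last observed gradient norms. Existing analyses suggest that stale norms become as good as exact ones when the stepsize η tends to zero. We ask whether this is also true of the time spent near a minimizer, and show that it is not. We prove a large deviation principle for SGD-AIS whose rate function has memory, and derive exit times of order exp(V/η). The barrier V never exceeds that of exact-norm sampling, and is at least 1−α times that of uniform sampling. We find a sharp threshold below which stale and exact norms give the same barrier. Above it, even for least squares with n examples, exact norms can raise the barrier of uniform sampling by a factor of order n while stale norms multiply it by about 1−α. Finally, we give a coercive objective on which SGD-AIS diverges almost surely for all small stepsizes, although uniform and exact-norm sampling keep returning to the global minimizer. A vanishing fraction of extra gradient evaluations restores the exact-norm barriers.**

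## I. Introduction

Consider the finite-sum problem

$$\min_{w\in\mathbb R^d}\Big\{F(w):=\frac1n\sum_{i=1}^nf_i(w)\Big\}.\tag{1}$$

Importance sampling minimizes the variance of the stochastic gradient when example $i$ is drawn with probability proportional to $\|\nabla f_i(w)\|$ [14]. These norms are expensive, so the SGD-AIS algorithm of Liu, Wang, Li and So [10] keeps them in a table and updates an entry only when its example is drawn. Assuming that every example was drawn in the last $N$ iterations, they show that a small stepsize $\eta$ makes the table accurate enough to reduce the variance.

It is natural to conclude that staleness disappears as $\eta\to0$. In this paper, we ask whether this holds for the long-run behavior of the method: *does SGD-AIS stay near a minimizer as long as it would with exact norms, and does it end up in the same place?*

Both answers are negative in general. Leaving a minimizer within $O(1/\eta)$ iterations has probability $e^{-\Theta(1/\eta)}$. Missing one example for $\Theta(1/\eta)$ iterations has a probability of the same exponential order, and meanwhile the iterate can travel a distance of order one. The algorithm can therefore record a small norm for an example and then leave without consulting it again. Exact norms would make this example more likely as its gradient grows. The table cannot, since it learns of the growth only by drawing the example.

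We give an exact account of this effect in every dimension. Theorems 1 and 2 identify the rate function and the exit exponents. Theorems 3 and 4 determine how large the effect can be and give a sharp condition for its absence. Theorems 5 and 6 show its consequences on a convex and a nonconvex problem.

### A. Related Works

Fixed importance distributions are studied in [11], [14]. For tables of stale norms, the known guarantees concern typical behavior. They include a central limit theorem [13], a variance bound [10], sublinear dynamic regret against exact norms [4], and a mean-square bound governed by the optimal variance [5]. None of them determines exit exponents. The harm done by outdated priorities has been observed empirically in experience replay [12]. The effect of reshuffling and batch reuse on the exits of momentum SGD is studied in [9].

Our framework is that of Freidlin and Wentzell [6], and we adapt their regeneration argument for exit times. Azizian et al. [1] develop this theory for SGD with independent samples, and show that the preferred minimizer need not be the global one. Large deviation principles for recursions with state-dependent Markov noise are proved in [3], [8]. In these works, the rate function is the integral of a local function of position and velocity. This form fails for SGD-AIS (Section II-B). In particular, the domination hypothesis (A.2) of [8] does not hold, because a new table entry is a deterministic function of the iterate. To our knowledge, Theorem 1 is the first large deviation principle for SGD driven by such a table.

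## II. Adaptive Importance Sampling on Rare Trajectories

Fix $\alpha\in(0,1)$ and put $\theta=1-\alpha$. Write $a_i(w)=\|\nabla f_i(w)\|$, let $\mathcal U$ be the uniform distribution on $[n]$, and define

$$P_i(\pi)=\alpha\frac{\pi_i}{\sum_j\pi_j}+\frac\theta n .$$

### A. Three Samplers

**Algorithm 1** SGD-AIS [10], with constant $\eta$ and $\alpha$

1. **Initialize** the state $z=(w_0,\pi)$.
2. **For** $k=0,1,\dots$, draw $i_k$ from $p^k=P(\pi)$, and set
$$w_{k+1}=w_k-\frac{\eta}{np^k_{i_k}}\nabla f_{i_k}(w_k),\qquad \pi_{i_k}\leftarrow a_{i_k}(w_k).$$

We abbreviate this sampler as AIS. We compare it with uniform sampling (US), where $p^k=\mathcal U$, and with exact-norm sampling (EX), where $p^k=P(a(w_k))$. Staleness is the only difference between AIS and EX. Let $\varphi^\eta$ be the piecewise linear path with $\varphi^\eta(k\eta)=w_k$.

### B. Controls and Their Cost

A *control* on $[0,T]$ is a pair $(q,R)$. Here $q(t)$ is a measurable family of probability vectors, and $R_1,\dots,R_n\subseteq[0,T]$ are closed, possibly empty, sets with $q_i=0$ almost everywhere outside $R_i$. The vector $q$ gives the frequencies with which examples are drawn, and $R_i$ gives the times at which entry $i$ is refreshed.

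The *path* of the control from a state $z=(w,\pi)$ is the solution of $\varphi(0)=w$ and

$$\dot\varphi(t)=-\sum_i\frac{q_i(t)\nabla f_i(\varphi(t))}{nP_i(\pi(t))},\qquad \pi_i(t)=a_i\big(\varphi(\max(R_i\cap[0,t]))\big).\tag{2}$$

As long as $R_i\cap[0,t]$ is empty, $\pi_i(t)$ keeps its initial value. The *cost* of the control is

$$S=\int_0^T\mathrm{KL}\big(q(t)\,\|\,P(\pi(t))\big)\,dt.\tag{3}$$

Let $I_z(\varphi)$ be the infimum of the costs of controls with path $\varphi$. For EX, the same definitions apply with every $R_i=[0,T]$. For US, we also replace $P(\pi(t))$ by $\mathcal U$. In all three cases, the gradient flow of $F$ has cost zero.

For AIS, $I_z$ cannot in general be written as $\int\mathcal L(\varphi,\dot\varphi)\,dt$. To see this, take $f_1=w/2$, $f_2=\dots=f_n=-w$, and an initial table of ones. Moving right at speed $1$ and then returning slowly has finite cost. The return refreshes $\pi_1$ to $1/2$, after which speed $1$ is unattainable. Repeating the same excursion therefore has infinite cost.

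### C. Forced Refresh

We also consider Algorithm 1 with an additional deterministic schedule that recomputes each entry, without moving the iterate, at least once every $N_\eta$ iterations. We require $\eta N_\eta\to0$. The choice $N_\eta=\lceil\eta^{-1/2}\rceil$ needs only $O(n\sqrt\eta)$ extra gradients per iteration.

## III. Large Deviation Analysis

All limits $\eta\to0$ are taken with the problem and $\alpha$ fixed. Complete proofs are in the supplementary materials.

**Assumption 1.** *Each $\nabla f_i$ is Lipschitz and bounded by some $G\ge1$. For some index $j$ and some $a_{\min}\in(0,1]$, we have $a_j\ge a_{\min}$ everywhere.*

We take tables in the compact set $\Pi=\{\pi\in[0,G]^n:\pi_j\ge a_{\min}\}$. The map $P$ is Lipschitz on $\Pi$, so Picard iteration gives (2) a unique solution. The proof of Theorem 1 uses only that the $\nabla f_i$ are bounded Lipschitz vector fields and that $a$ is a Lipschitz map into $\Pi$. Hence, for exit from a bounded domain, Assumption 1 is needed only near its closure. The condition on $a_j$ can be dropped if a positive constant is added to each stored norm.

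**Assumption 2.** *The set $D$ is bounded and open, and contains $w^*$. The gradient flow started anywhere in $\overline D$ lies in $D$ at all positive times and converges to $w^*$. The vectors $\nabla f_i(w^*)$ span $\mathbb R^d$.*

Thus $D$ lies in the basin of a local minimizer at which the gradient noise is nondegenerate. For $A\in\{D,\overline D\}$, the *barrier* $V(A)$ is the infimum of the costs of controls, of any duration, whose path from $z^*=(w^*,a(w^*))$ leaves $A$. A subscript indicates the sampler.

### A. Rate Function and Exit Times

**Theorem 1.** *Under Assumption 1, let the initial states converge to $z$ as $\eta\to0$. For each of AIS, EX and US, the function $I_z$ has compact sublevel sets in $C([0,T];\mathbb R^d)$. For closed $\mathcal K$ and open $\mathcal O$,*

$$\limsup_{\eta\to0}\eta\log\mathbb P(\varphi^\eta\in\mathcal K)\le-\inf_{\mathcal K}I_z,\qquad \liminf_{\eta\to0}\eta\log\mathbb P(\varphi^\eta\in\mathcal O)\ge-\inf_{\mathcal O}I_z .$$

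*With forced refresh, Algorithm 1 has the rate function of EX.*

At this scale, refreshing an entry is free, whereas keeping it stale has a finite cost per unit time. The next theorem converts costs into exit times.

**Theorem 2.** *Under Assumptions 1 and 2, fix an initial state with $w_0\in D$, and let $\tau=\min\{k:w_k\notin D\}$. For each sampler:*

- *if $b<V(D)$, then $\mathbb P(\tau>e^{b/\eta})\to1$;*
- *if $b>V(\overline D)$, then $\mathbb E\tau\le e^{b/\eta}$ for all small $\eta$.*

*With forced refresh, these statements hold with $V_{\rm EX}$.*

When $V(D)=V(\overline D)$, both $\eta\log\tau$ (in probability) and $\eta\log\mathbb E\tau$ converge to this value. In a family with $\overline D_r\subset D_{r'}$ for $r<r'$, monotonicity gives the equality for all but countably many $r$.

### B. Comparison of the Barriers

**Theorem 3.** *Under Assumptions 1 and 2, on both $D$ and $\overline D$,*

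$$(1-\alpha)V_{\rm US}\le V_{\rm AIS}\le V_{\rm EX}\le(1-\alpha+\alpha n)V_{\rm US}.\tag{4}$$

So staleness never raises the barrier. To decide when it has no effect, put $p(w)=P(a(w))$ and define

$$M(w,\lambda)=\sum_ip_i(w)\exp\Big(-\frac{\langle\lambda,\nabla f_i(w)\rangle}{np_i(w)}\Big),\qquad\mathcal C(w)=\{\lambda:M(w,\lambda)\le1\},$$

$$\Gamma=\sup\big\{|\langle\lambda,\nabla f_i(w)\rangle|:w\in\overline D,\ \lambda\in\mathcal C(w),\ i\in[n]\big\}.$$

**Theorem 4.** *Under Assumptions 1 and 2, suppose that the component gradients span $\mathbb R^d$ at every point of $\overline D$.*

*(a) If $\Gamma\le1-\alpha$, then $V_{\rm AIS}(D)=V_{\rm EX}(D)$.*

*(b) Let $\Sigma=\sum_i\nabla f_i\nabla f_i^\top/(n^2p_i)$. The condition in (a) holds if, on $\overline D$,*
$$e\,\|\nabla F\|_{\Sigma^{-1}}\max_i\|\nabla f_i\|_{\Sigma^{-1}}<1-\alpha .$$

*(c) For every $\kappa>1-\alpha$, there is such a problem with convex components, $\Gamma<\kappa$ and $V_{\rm AIS}(\overline D)<V_{\rm EX}(D)$.*

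Part (b) is a signal-to-noise condition, and it holds on every sufficiently small neighborhood of $w^*$. No local expansion of the barrier at the minimizer can therefore detect staleness. By part (c), the threshold $1-\alpha$ cannot be increased.

## IV. Examples

Throughout, $\psi(p)=-(1-p)\log(1-p)$, $c=(n-1)/n$ and $\Lambda=\psi/c$.

### A. A Least Squares Problem

**Theorem 5.** *Let $n\ge2$, $f_1=Kw^2/2$, $f_2=\dots=f_n=(w-2)^2/2$ and $D=(-1,1)$. As $K\to\infty$, on both $D$ and $\overline D$,*

$$V_{\rm US}\to\Lambda(1/n)\log2,\qquad V_{\rm EX}\to\Lambda(\alpha+\theta/n)\log2,\qquad\limsup V_{\rm AIS}\le\Lambda(\theta/n)\log2 .$$

*At the state $z^*$, the gradient variance of AIS is at most $4/(\alpha n)$ times that of US.*

Combining this with (4), and then letting $n\to\infty$, gives the asymptotic proportions

$$V_{\rm AIS}:V_{\rm US}:V_{\rm EX}\ \sim\ \theta:1:n\theta\log(1/\theta).$$

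The first constant in (4) is therefore optimal among constants independent of $n$, and the last has the right order in $n$. The experiments in [10] increase $\alpha$ to $0.8$, for which the proportions are about $0.2:1:0.32n$. On the exponential scale, SGD-AIS then exits in the fifth root of the time taken by uniform SGD, although its variance at the minimizer is of order $n$ times smaller.

### B. A Nonconvex Problem

**Theorem 6.** *For every $n\ge3$ and $\alpha\in(0,1)$, there is a problem on $\mathbb R$ satisfying Assumption 1, with $F$ coercive, such that the following hold almost surely for all small $\eta$ and every initial state:*

- *US and EX return infinitely often to within $O(\eta)$ of the global minimizer;*
- *AIS satisfies $F(w_k)\to+\infty$.*

The objective is an ascending chain of wells. Staleness lowers the barrier in the uphill direction and leaves the downhill barrier essentially unchanged. In particular, level-boundedness of $F$ does not ensure the bounded iterates assumed in [10].

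## V. Conclusion

Stale norms leave a trace that survives the limit of small stepsizes. They change the rate function, can shorten exit times exponentially, and can turn a recurrent method into a divergent one. The bounded-age hypothesis of [10] excludes the trajectories responsible, and enforcing it with $N=o(1/\eta)$ recovers the barriers of exact norms. Our results concern constant $\alpha$, one example per iteration and fixed $n$. We do not treat the momentum and ADAM variants of [10].

## Supplementary Materials

### A. Proof of Theorem 1

We first treat AIS. For an index sequence $(i_k)_{k<T/\eta}$, let $q^\eta(t)=e_{i_{\lfloor t/\eta\rfloor}}$ be the corresponding unit vector, and define

$$Q^\eta(t)=\int_0^tq^\eta,\qquad R_i^\eta=\{k\eta:i_k=i\},\qquad J^\eta=\eta\sum_k\log(np^k_{i_k}).$$

The law $\mathbb P$ of the indices has density $e^{J^\eta/\eta}$ with respect to the law $\mathbb U$ of independent uniform indices. For a control with $Q(t)=\int_0^tq$, the cost is $S=\mathcal E(Q)-J$, where

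$$\mathcal E(Q)=\int_0^T\mathrm{KL}(q\|\mathcal U)\,dt,\qquad J=\int_0^T\sum_iq_i\log\big(nP_i(\pi(t))\big)\,dt.$$

**Lemma 1.** *Take arbitrary index sequences as $\eta\to0$, with initial states tending to $z$. Along a subsequence, $Q^\eta\to Q$ and $\varphi^\eta\to\varphi$ uniformly, and $R_i^\eta\to R_i$ in the Hausdorff metric (with $\emptyset$ an isolated point). For every such limit, $(\dot Q,R)$ is a control with path $\varphi$, and $J^\eta\to J$.*

*Proof.* The paths are uniformly Lipschitz, and the closed subsets of $[0,T]$ form a compact space. This gives the subsequence. On a compact interval disjoint from $R_i$, the function $Q_i^\eta$ is eventually constant. Hence $\dot Q_i=0$ almost everywhere outside $R_i$.

Discard the countably many points of $R_i$ that are isolated from the left. For any other $t$, consider the time of the last draw of $i$ before iteration $\lfloor t/\eta\rfloor$. If $t\notin R_i$, this time tends to $\max(R_i\cap[0,t])$, or eventually does not exist if that set is empty. If $t$ is a limit from the left of points of $R_i$, this time tends to $t$.

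Thus the tables converge boundedly and almost everywhere to $\pi(t)$ in (2). Since $q^\eta\to\dot Q$ weak-\* in $L^\infty$, we can pass to the limit in the integrated recursion and in $J^\eta$. ∎

The same argument applies to a sequence of controls. Since $\mathcal E$ is lower semicontinuous, $I_z$ has compact sublevel sets.

*Upper bound.* By Mogulskii's theorem [2, Section 5.1], $\limsup\eta\log\mathbb U(Q^\eta\in B)\le-\inf_B\mathcal E$ for every uniformly closed set $B$.

Fix $b<\inf_{\mathcal K}I_z$ and $\epsilon>0$. Each $Q$ has a closed ball $B$ around it such that, for small $\eta$, the conditions $Q^\eta\in B$ and $\varphi^\eta\in\mathcal K$ imply $J^\eta\le\mathcal E(Q)-b$. Otherwise Lemma 1 would give a control with path in $\mathcal K$ and cost at most $b$. Shrink $B$ so that $\mathcal E\ge\mathcal E(Q)-\epsilon$ on it. For small $\eta$,

$$\mathbb P(\varphi^\eta\in\mathcal K,\ Q^\eta\in B)\le e^{(\mathcal E(Q)-b)/\eta}\,\mathbb U(Q^\eta\in B)\le e^{-(b-2\epsilon)/\eta}.$$

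The set of all possible $Q$ is compact, so finitely many such balls cover it.

*Lower bound.* Fix a control with path in $\mathcal O$. Divide the iterations into blocks of length between $m$ and $2m$, where $m=\lceil\eta^{-1/2}\rceil\ge n$. Define a law $\widetilde{\mathbb P}$ with independent indices as follows. If the closed time interval of a block meets $R_i$, the $i$-th index of that block is $i$. Every other $i_k$ is drawn from the average of $q$ over $[k\eta,(k+1)\eta]\cap[0,T]$.

By construction, $R_i^\eta$ is within Hausdorff distance $O(\sqrt\eta)$ of $R_i$. Only $O(\eta^{-1/2})$ indices are prescribed, so $Q^\eta\to Q$ in probability by Doob's inequality. Lemma 1 and uniqueness in (2) give $\varphi^\eta\to\varphi$ and $J^\eta\to J$ in probability. Since $J^\eta$ is bounded, Jensen's inequality gives

$$\eta\,\mathrm{KL}(\widetilde{\mathbb P}\|\mathbb P)=\eta\,\mathrm{KL}(\widetilde{\mathbb P}\|\mathbb U)-\widetilde{\mathbb E}J^\eta\le\mathcal E(Q)-J+o(1)=S+o(1).$$

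Now apply $\widetilde{\mathbb P}(E)\log(1/\mathbb P(E))\le\mathrm{KL}(\widetilde{\mathbb P}\|\mathbb P)+\log2$ to $E=\{\varphi^\eta\in\mathcal O\}$.

*Other samplers.* For EX and US, the probabilities in Lemma 1 converge to $P(a(\varphi(t)))$ and $\mathcal U$, whatever the sets $R_i$ are. The rest of the proof is unchanged. With forced refresh, the table differs from $a(w_k)$ by $O(\eta N_\eta)$ for $k\ge N_\eta$. The limit is then that of EX, for any choice of schedules and of their phases. ∎

### B. Proof of Theorem 2

**Lemma 2.** *Let $Z$ be a compact set of states and $U\subseteq\mathbb R^d$ an open set. Suppose that from every $z\in Z$, some control of cost less than $b$ reaches $U$. Then there is $T$ such that, for small $\eta$ and all $z\in Z$, the iterates reach $U$ within $T/\eta$ steps with probability at least $e^{-b/\eta}$.*

*Proof.* Otherwise there are $\eta_m\to0$, $T_m\to\infty$ and $z_m\to z\in Z$ that violate the bound. This contradicts the lower bound of Theorem 1 for a small neighborhood of a path from $z$ to $U$. ∎

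With forced refresh, this argument and those below are uniform in the phase of the schedule.

We need two consequences of Assumption 2. First, $w^*$ is the unique minimizer of $F$ on $\overline D$. Dini's theorem, applied to $F$ along the flow, then shows that the flow converges uniformly on $\overline D$.

Second, the vectors $-\nabla f_i(w^*)/(np_i)$ span $\mathbb R^d$ and average to zero under the positive weights $p_i$. Their convex hull therefore contains a ball around zero, and this persists uniformly near $w^*$. Moving along a segment with all entries refreshed, we obtain

$$\text{for $w$ near $w^*$, the state $(w,a(w))$ is reachable from $z^*$ at cost }O(\|w-w^*\|).\tag{5}$$

*Upper bound.* Choose $b'\in(V(\overline D),b)$ and a control from $z^*$ that leaves $\overline D$ at cost less than $b'$. By Gronwall's inequality, its path and cost are continuous in the initial state. From any state in $\overline D\times\Pi$, the gradient flow with all entries refreshed approaches $z^*$ at no cost. Concatenating the two controls verifies the hypothesis of Lemma 2. The Markov property then gives $\mathbb E\tau\le\lceil T/\eta\rceil e^{b'/\eta}$.

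*Lower bound.* Choose $b'\in(b,V(D))$. By (5), there is $\rho>0$ such that leaving $D$ from $(w,a(w))$ costs at least $b'$ whenever $\|w-w^*\|\le\rho$.

Call iteration $k$ *fresh* if $\|w_k-w^*\|\le\rho$ and the last $n$ indices were $1,\dots,n$. The table is then $a(w_k)+O(\eta)$. By Theorem 1 and compactness, for each fixed $T$, an exit within $T/\eta$ steps of a fresh iteration has conditional probability at most $e^{-(b'-o(1))/\eta}$, uniformly.

Choose $T_0$ so that the flow from $\overline D$ is within $\rho/2$ of $w^*$ after time $T_0$. The stochastic gradients are bounded and unbiased. By the inequalities of Azuma and Gronwall, the iterates follow the flow on $[0,T_0+1]$ within any fixed tolerance, except with probability $e^{-\Omega(1/\eta)}$. Since $p_i^k\ge\theta/n$, the pattern $1,\dots,n$ occurs during $[T_0,T_0+1]$, again except with probability $e^{-\Omega(1/\eta)}$.

These estimates are uniform over initial states with $w\in D$. Iterating them gives $T$ such that the probability of neither an exit nor a fresh iteration in the next $T/\eta$ steps is at most $e^{-b'/\eta}$.

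The flow from $w_0$ stays in a compact subset of $D$, so a fresh iteration precedes $\tau$ with probability tending to one. After the last such iteration, one of the two unlikely events just bounded must occur. A union bound over $k\le e^{b/\eta}$ gives $\mathbb P(\tau\le e^{b/\eta})\to0$. ∎

### C. Proof of Theorem 3

Every EX control is an AIS control, so $V_{\rm AIS}\le V_{\rm EX}$.

Let $p,p'$ be positive probability vectors with $p\ge\gamma p'$. Given $q$, put $y_i=q_i/p_i$, $s=\sum_ip_i'y_i$ and $q_i'=p_i'y_i/s$. The velocity in (2) for $(q,p)$ is $s$ times that for $(q',p')$. With $h(y)=y\log y-y+1\ge0$,

$$\mathrm{KL}(q\|p)=\sum_ip_ih(y_i)\ge\gamma\sum_ip_i'h(y_i)=\gamma\big(s\,\mathrm{KL}(q'\|p')+h(s)\big)\ge\gamma s\,\mathrm{KL}(q'\|p').$$

For our samplers, $s$ is bounded above and away from zero. After the time change $dt'=s\,dt$, the control $q'$ traces the same curve at no more than $1/\gamma$ times the cost. The choice $(p,p',\gamma)=(P(\pi),\mathcal U,\theta)$ gives the first inequality in (4). The choice $(\mathcal U,P(a(\varphi)),1/(\theta+\alpha n))$ gives the last. ∎

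### D. Proof of Theorem 4

Put $\xi_i=-\langle\lambda,\nabla f_i(\varphi)\rangle/n$. If the current sampling distribution is $p'$ and $q$ is supported on $\mathcal A$, the Gibbs variational inequality reads

$$\mathrm{KL}(q\|p')\ge\langle\lambda,\dot\varphi\rangle-\log\sum_{i\in\mathcal A}p_i'e^{\xi_i/p_i'}.\tag{6}$$

Let $\sigma(w,v)=\sup_{\lambda\in\mathcal C(w)}\langle\lambda,v\rangle\ge0$. By (6), every EX control costs at least $\int\sigma(\varphi,\dot\varphi)\,dt$.

**(a)** We first prove the same bound for an AIS control, stopped when it reaches $\partial D$. Fix $t$ and $\lambda\in\mathcal C(\varphi(t))$, so that $|\xi_i|\le\theta/n$. Write $\mathcal A=\{i:t\in R_i\}$, $p'=P(\pi(t))$ and $p=p(\varphi(t))$. For $i\in\mathcal A$, the entry is exact, so

$$p_i'-p_i=\alpha a_i\Big(\frac1{\sum_j\pi_j}-\frac1{\sum_ja_j}\Big).$$

These differences have a common sign.

Suppose that $p'\le p$ on $\mathcal A$. The function $x\mapsto xe^{\xi_i/x}$ is nondecreasing for $x\ge\theta/n$. Hence the sum in (6) is at most $M\le1$.

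Suppose instead that $p'\ge p$ on $\mathcal A$. The function $x\mapsto x(e^{\xi_i/x}-1)$ is nonincreasing. For $i\notin\mathcal A$, we have $-p_i'\le-\theta/n\le\xi_i\le p_i(e^{\xi_i/p_i}-1)$. Therefore

$$\sum_{i\in\mathcal A}p_i'e^{\xi_i/p_i'}-1=\sum_{i\in\mathcal A}p_i'(e^{\xi_i/p_i'}-1)-\sum_{i\notin\mathcal A}p_i'\le M-1\le0 .$$

In both cases, (6) shows that the cost is at least $\int\sigma(\varphi,\dot\varphi)\,dt$.

It remains to realize this integral by an EX control, which we do by the reparametrization underlying the geometric action [7]. Keep the part of the path after its last visit to the closed ball of radius $\rho$ around $w^*$, and parametrize it by arclength.

On $\{w\in\overline D:\|w-w^*\|\ge\rho\}$, we have $\nabla_\lambda M(w,0)=-\nabla F(w)\ne0$, so $\inf_\lambda M<1$. By the spanning hypothesis, $M$ is strictly convex in $\lambda$, and the sets $\mathcal C(w)$ are uniformly bounded. For a unit vector $v$, the maximizer defining $\sigma(w,v)$ is thus the unique $\lambda$ with $M=1$ and $\nabla_\lambda M=\mu v$ for some $\mu\ge0$. Necessarily $\mu>0$. These conditions are closed, so $\lambda$ and $\mu$ are continuous in $(w,v)$, and $\mu$ is bounded away from zero.

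The probability vector $q_i=p_ie^{\xi_i/p_i}$ has velocity $\mu v$ and cost rate $\mu\sigma(w,v)$. So EX traces the retained curve in finite time at cost exactly $\int\sigma$. By (5), $V_{\rm EX}(D)\le V_{\rm AIS}(D)+O(\rho)$. Let $\rho\to0$ and use Theorem 3.

**(b)** Suppose that $\Gamma>\theta$. Each $\mathcal C(w)$ is convex and contains zero, so there are $w$ and $\lambda\in\mathcal C(w)$ with $\max_i|\langle\lambda,\nabla f_i\rangle|=\theta$. Then $|\xi_i/p_i|\le1$. Since $e^x\ge1+x+x^2/e$ for $x\ge-1$,

$$1\ge M\ge1-\langle\lambda,\nabla F\rangle+\|\lambda\|_\Sigma^2/e .$$

Hence $\|\lambda\|_\Sigma\le e\|\nabla F\|_{\Sigma^{-1}}$. This gives $\theta\le\|\lambda\|_\Sigma\max_i\|\nabla f_i\|_{\Sigma^{-1}}<\theta$, a contradiction.

**(c)** Fix $\kappa'\in(\theta,\kappa)$, let $n$ be large and even, and put $B=\sqrt{\kappa'n/2}$. Let $f_2,\dots,f_n$ be linear functions on $\mathbb R$ with slopes $\pm1$ that sum to $-1$. Set

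$$f_1'(w)=B\min\{1,\max\{0,nw\}\},\qquad D=(-n,1).$$

Then $F'=(f_1'-1)/n$ and $w^*=1/(nB)$, and all hypotheses hold.

Uniformly in $w$ as $n\to\infty$, we have $p_1=O(n^{-1/2})$, $|f_i'|/(np_i)=O(1)$ and $\Sigma=1+o(1)$. Thus $M=1-\lambda F'+(1+o(1))\lambda^2/2$ for $\lambda=O(n^{-1/2})$. By convexity, $\mathcal C(w)$ is the interval with endpoints $0$ and $(2+o(1))F'(w)$. It follows that $\Gamma\to\kappa'$. Integrating $\sigma$ from $w^*$ to either endpoint of $D$ gives

$$V_{\rm EX}(D)\ge(1+o(1))\min\{2B/n,\,2\}=(1+o(1))\sqrt{2\kappa'/n}.$$

For AIS, move from $w^*$ to $0$ by using the linear examples of slope $+1$ equally. This costs $O(1/(nB))$. From then on, keep $\pi_1=0$ and $q_1=0$. Spread mass $(1+v)/2$ evenly over the linear examples of slope $-1$, and $(1-v)/2$ over those of slope $+1$, where $v=\sqrt{2\theta/n}$. The speed is $(1+o(1))v$, and the cost rate is $\theta/n+v^2/2+o(1/n)$. Hence $V_{\rm AIS}(\overline D)\le(1+o(1))\sqrt{2\theta/n}$, which is less than $V_{\rm EX}(D)$ for large $n$. ∎

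### E. Proof of Theorem 5

Here $w^*=2(n-1)/(K+n-1)\to0$. Write $p$ for the probability of example 1. By *skipping* we mean the control $q=(0,\frac1{n-1},\dots,\frac1{n-1})$ with entries $2,\dots,n$ refreshed. It has speed $c(2-w)/(1-p)$ and cost rate $-\log(1-p)$. Its cost per unit length is therefore $\Lambda(p)/(2-w)$.

*US and EX.* As $K\to\infty$, $p$ tends to $p_\infty=1/n$ or $p_\infty=\alpha+\theta/n$, respectively, uniformly on each $[\delta,1]$ with $\delta>0$. Skipping from $w^*$ to just beyond $1$ gives $\limsup V(\overline D)\le\Lambda(p_\infty)\log2$.

Conversely, no velocity is negative on $w\le0$, so an exit must occur at $1$. Fix $0<\beta<\Lambda(p_\infty)$, and take $\lambda=\beta/(2-w)$ on $[\delta,1]$ and $\lambda=0$ elsewhere. On $[\delta,1]$, the sum in (6) with $\mathcal A=[n]$ is

$$p\,e^{-\lambda Kw/(np)}+(1-p)e^{\beta c/(1-p)}.$$

The first term tends to zero and the second to a number less than one, uniformly. For large $K$, (6) therefore gives $V(D)\ge\int_\delta^1\lambda\,dw=\beta\log(2-\delta)$. Let $\beta\uparrow\Lambda(p_\infty)$ and $\delta\downarrow0$.

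*AIS.* Move from $w^*$ to $K^{-2}$ with $q=e_1$ and all entries refreshed. Since $\dot\varphi\le-K\varphi/n$, this costs at most $(2n/K)\log K\cdot\log(n/\theta)$, which tends to zero. Then keep $\pi_1=1/K$ and skip to just beyond $1$. Along this part, $p\to\theta/n$ uniformly, which gives the stated bound.

*Variance.* At $w^*$, the variance is $c^2(2-w^*)^2/(p(1-p))$. For US, $p(1-p)\le1/n$. For AIS at $z^*$, $p=\alpha/2+\theta/n\in[\alpha/2,1/2]$, so $p(1-p)\ge\alpha/4$. ∎

### F. Proof of Theorem 6

*Construction.* Let $f_2=\dots=f_n=-w$ and $f_1'=g>0$. Almost surely, entries $2,\dots,n$ equal $1$ after finitely many iterations, so we assume this from the start. If $\pi_1=x$, example 1 has probability

$$p(x)=\frac{\alpha x}{x+n-1}+\frac\theta n,\qquad p(1)=\frac1n .$$

Skipping example 1 now moves right at cost $\Lambda(p)$ per unit length.

Put $y=\theta/n<1/e$. Then $\psi(y)<y<\psi(1-y)$. The function $\psi$ is concave, and $[1/n,\alpha+\theta/n]\subset(y,1-y)$. Hence the minimum $\Lambda_1$ of $\Lambda$ on $[1/n,\alpha+\theta/n]$ exceeds $\Lambda(\theta/n)$. We may therefore choose $x_0\in(0,1)$, $\ell>0$ and $\beta$ with

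$$\Lambda_0:=\Lambda(p(x_0))<\ell\log(n-1)<\beta<\Lambda_1 .$$

Let $C=n/x_0$, and choose $\delta>0$ so small that

$$C\delta+(1+2\delta)\Lambda_0<\ell\log(n-1),\qquad \ell\log(n-1)+3C\delta<\beta.\tag{7}$$

Put $\omega=1+\ell+3\delta$. Since $\beta<\Lambda_1$, we can choose $K>(n-1)\omega$ so large that

$$p\,e^{-\beta K/(np)}+(1-p)e^{\beta c/(1-p)}\le1\quad\text{for all }p\in[1/n,\alpha+\theta/n].\tag{8}$$

Let $g=1$ on $(-\infty,0]$. On $[0,\infty)$, let $g$ be $\omega$-periodic and interpolate the following values linearly.

| $w$ | $0$ | $\delta$ | $2\delta$ | $1+2\delta$ | $1+3\delta$ | $\omega$ |
|---|---|---|---|---|---|---|
| $g(w)$ | $1$ | $x_0$ | $K$ | $K$ | $1$ | $1$ |

Within each period, call the point $\delta$ the *dip*, $[2\delta,1+2\delta]$ the *wall*, and $[1+3\delta,\omega]$ the *plateau*. Since $F'=(g-n+1)/n$, the local minimizers are $m_j=m_0+j\omega$ for $j\ge0$, with $m_0\in(\delta,2\delta)$. The function $F$ gains at least $(K-(n-1)\omega)/n>0$ per period, and $F'=(2-n)/n<0$ on $w\le0$. So $F$ is coercive, with global minimizer $m_0$.

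Fix $j\ge1$ and put $W_j=[m_{j-1},m_{j+1}]$. By periodicity, the following estimates do not depend on $j$.

*The cheap direction.* With refreshed entries, each sampler can move either way at cost at most $C$ per unit length, by skipping or by taking $q=e_1$. Combining short moves with the gradient flow, from any state with $w\in W_j$ we can either leave $W_j$ or reach $m_j$, at arbitrarily small cost. From $m_j$, we continue as follows.

- AIS moves left to the dip and keeps $\pi_1=x_0$. It skips to the start of the next plateau, then follows the flow towards $m_{j+1}$. The cost is at most $C\delta+(1+2\delta)\Lambda_0$.
- US and EX move left to the preceding plateau, where $p=1/n$. They cross it with $q_1=(n-1)/n$ and the other $q_i$ equal, at cost $\log(n-1)$ per unit length. They then move onto the wall and follow the flow towards $m_{j-1}$. The cost is at most $\ell\log(n-1)+3C\delta$.

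A final short move leaves $W_j$. By Lemma 2 and the Markov property, if $b$ exceeds the respective cost, the iterates leave $W_j$ within $e^{b/\eta}$ steps with probability tending to one.

*The expensive direction.* Suppose that AIS crosses a plateau from right to left, and consider its last entry from the right. The iterate moves only to the right until example 1 is drawn. Just after this draw, it is within $O(\eta)$ of the right end and $\pi_1=1$. While it remains on the plateau, it is then a random walk with steps $\pm\eta$ and left probability $1/n$. By the gambler's ruin formula, it completes the crossing with probability at most $(n-1)^{-(\ell-O(\eta))/\eta}$. A union bound shows that, for $b<\ell\log(n-1)$, such a crossing occurs within $e^{b/\eta}$ steps with probability tending to zero.

For US and EX, (8) makes $e^{\beta w_k/\eta}$ a supermartingale while the iterate is on a wall. An entry from the left thus leads to a crossing with probability at most $e^{-\beta(1-O(\eta))/\eta}$. For $b<\beta$, such a crossing occurs within $e^{b/\eta}$ steps with probability tending to zero.

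*Conclusion.* By (7), each sampler has a $b$ that satisfies both requirements. Thus, for small $\eta$ and from any state within one step length of $m_j$, AIS leaves $W_j$ on the right with probability at least $2/3$. US and EX leave it on the left with probability at least $2/3$.

Record the index $j$ each time the iterates pass a minimizer different from the last one recorded. Every such passage occurs in finite time almost surely. Indeed, the steps are bounded, the drift on $w\le0$ is a positive constant, and a long enough run of indices other than $1$ leaves any bounded interval on the right.

The recorded indices change by $\pm1$, and $0$ is followed by $1$. For AIS, each increment is $+1$ with conditional probability at least $2/3$. The indices therefore tend to infinity, and so do $w_k$ and $F(w_k)$. For US and EX, each increment from a positive index is $-1$ with conditional probability at least $2/3$. The index $0$ then occurs infinitely often, and at those times $|w_k-m_0|=O(\eta)$. ∎
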